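# Games That Share Their Nash Equilibria: Universality Modulo Positive Affine Transformations

Claude

*Autonomous unpublished manuscript*

## Abstract

Two normal-form games are Nash equivalent if they have the same set of mixed Nash equilibria. A positive affine transformation (PAT) never moves a game out of its equivalence class. We ask what remains of a class once the PATs are factored out.

Call a set $X\subseteq\mathbb R^n$ *realized* if an affine family of games identifies $X$ with an entire class modulo PATs. For nonempty bounded $X$, we prove that

- (i) $X$ is realized by 2-player games if and only if it is semialgebraic and lies in a polytope whose relatively open faces it meets in open subsets;
- (ii) for each $N\ge3$, $X$ is realized by $N$-player games if and only if it is semialgebraic.

Up to homeomorphism, every nonempty semialgebraic set therefore occurs already with two players. For 2-player games we also show that

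- (A) it is $\exists\mathbb R$-hard to decide whether a game is Nash equivalent to anything besides its PAT transforms;
- (B) it is PSPACE-hard to decide whether one game can be continuously deformed into another without changing the equilibrium set.

The games we construct are degenerate: they have infinitely many equilibria.

## 1 Introduction

### 1.1 Motivation

A designer who adjusts the rewards of interacting agents may want to leave their equilibrium behavior untouched. An analyst who faces a difficult game may want to trade it for an easier one with the same equilibria. Both need to know how much freedom the payoffs have once the equilibrium set is fixed.

Some freedom is always available. We may rescale a player's payoffs by a positive factor and add terms that depend only on the opponents' choices. Tewolde and Conitzer [2024] prove that these positive affine transformations (PATs) are the only transformations that act on each payoff separately and preserve the equilibria of *every* game. They also give examples in which an *individual* game has more freedom.

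Little is known about this additional freedom. Liu [1996] characterized when two bimatrix games have the same best responses, and left the corresponding problem for Nash equilibria open. Du [2008] showed that comparing the equilibrium sets of two given bimatrix games is co-NP-hard. Hardness of membership, however, says little about the structure of a class. Best-response equivalence is co-NP-hard for three players [Tewolde and Conitzer, 2024], and yet its classes are convex.

We therefore ask: *if we collect all games with a given equilibrium set and identify those that differ by a PAT, which spaces can we obtain?* To our knowledge, this question has not been studied. We show that every nonempty semialgebraic set appears up to homeomorphism. We also determine exactly which bounded sets appear under an affine parametrization. This finer answer separates two players from three.

### 1.2 Overview

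Section 2 fixes notation, and Section 3 presents the hardness results. Section 4 defines what it means to realize a set. Section 5 explains an obstruction that is specific to two players and discusses the scope of our results. Section 6 contains the characterization and the construction behind it, and Section 7 relates them to earlier work.

For a first example, consider the $2\times2$ games whose only equilibrium has both players mixing uniformly. The advantage of PL1's first strategy over her second must have the form $(a,-a)$, and likewise $(b,-b)$ for PL2. The equilibrium is unique exactly if $ab<0$. Modulo PATs, two games remain: Matching Pennies, and Matching Pennies with the roles exchanged. No equilibrium-preserving deformation connects them. By Theorem 3, larger bimatrix games can replace these two points with seventeen points, an open annulus, or a space homeomorphic to the Klein bottle.

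Every proof that is only sketched in the main text is given completely in the appendix.

## 2 Normal-Form Games

An $N$-player game $G$ gives each player $i$ a finite set $S^i$ of at least two pure strategies and a utility function $u_i:S^1\times\dots\times S^N\to\mathbb R$. Utilities extend to mixed strategies by expectation. A best response is a utility-maximizing strategy against the opponents' mixed strategies. The set $\mathrm{NE}(G)$ of Nash equilibria consists of the mixed profiles in which everyone plays a best response. We only compare games with the same players and strategy sets.

**Definition 1.** A *PAT* replaces each $u_i(\mathbf k)$ by $\alpha^i u_i(\mathbf k)+c^i_{\mathbf k_{-i}}$, where $\alpha^i>0$ and the shift depends only on the opponents' pure strategies $\mathbf k_{-i}$.

**Definition 2.** Games $G$ and $G'$ are *Nash equivalent* if $\mathrm{NE}(G)=\mathrm{NE}(G')$. The equivalence classes are called *Nash classes*.

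PATs form a group that acts on each Nash class. A class *modulo PATs* carries the quotient topology.

We write 2-player games as $(A,B)$, where PL1 chooses a row and PL2 a column. For a nonnegative vector $z$, let $|z|$ be the sum of its entries. If $z\neq0$, we also let $z$ stand for the mixed strategy $z/|z|$. The notation $z\propto z'$ means that $z$ is a positive multiple of $z'$.

A set is *semialgebraic* if it is a finite Boolean combination of solution sets of real polynomial inequalities.

## 3 Decision Problems about Nash Equivalence

In this section, input games have rational payoffs in binary encoding. The class $\exists\mathbb R\supseteq\mathrm{NP}$ consists of the problems that reduce in polynomial time to the solvability of polynomial equations and inequalities over the reals.

Our first problem asks whether a particular game has any freedom beyond PATs.

**Definition 3 (CheckIfNonPAT).** Given a 2-player game, is it Nash equivalent to some game that is not a PAT transform of it?

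**Theorem 1.** *CheckIfNonPAT is $\exists\mathbb R$-hard.*

*Proof sketch.* Let $Y\subseteq(0,1)^n$ be defined by strict quadratic inequalities. Section 6 yields a Nash class that equals $\{0\}\cup Y$ modulo PATs. We output the game that corresponds to the point $0$. ∎

By comparison, the standard existence questions about equilibria of bimatrix games are NP-complete [Gilboa and Zemel, 1989], while $\exists\mathbb R$-hardness is familiar from games with three players [Schaefer and Štefankovič, 2017].

The second problem concerns gradual changes of payoffs.

**Definition 4 (CheckIfDeformable).** Given two 2-player games, are they joined by a continuous path of games along which the equilibrium set is constant?

**Theorem 2.** *CheckIfDeformable is PSPACE-hard, even if the two games are promised to be Nash equivalent.*

*Proof sketch.* We build a Nash class whose path components correspond to the components of the solution graph of a 3-CNF formula. ∎

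## 4 Preliminaries on Equivalence Classes

### 4.1 Best-Response Classes

If we fix best responses instead of equilibria, a deformation always exists. We record this elementary observation for contrast.

**Lemma 1.** *If two $N$-player games have the same best-response sets, then so does every convex combination of them.*

*Proof.* If two functions have the same nonempty set of maximizers, then this is also the set of maximizers of each convex combination. ∎

### 4.2 Nash Classes

**Definition 5.** A set $X\subseteq\mathbb R^n$ is *realized by $N$-player games* if there are an affine map $\xi\mapsto G_\xi$ from $\mathbb R^n$ to the $N$-player games on some fixed strategy sets, and a set $E$ of mixed profiles, such that:

- **(R1)** $\mathrm{NE}(G_\xi)=E$ if and only if $\xi\in X$.
- **(R2)** Every game $G$ with $\mathrm{NE}(G)=E$ is a PAT transform of $G_\xi$ for exactly one $\xi\in X$, and this $\xi$ depends continuously on $G$.

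Condition (R2) ranges over all games on the given strategy sets. Thus $X$ describes the whole Nash class, and that class modulo PATs is homeomorphic to $X$.

**Definition 6.** A set $X$ is *facewise open* if it lies in a polytope $\Pi$ such that, for every face $\Phi$ of $\Pi$ (including $\Pi$), the set $X\cap\operatorname{relint}\Phi$ is open in $\Phi$.

Bounded open sets are facewise open, as are unions of relatively open faces of a polytope. A round circle is not, because every infinite facewise open set contains a segment.

## 5 Discussion of Restrictions

Two players cannot realize every bounded semialgebraic set. The reason is that a small perturbation cannot create new equilibria if it keeps the old ones in a two-sided way.

**Proposition 1.** *Let $G$ be a 2-player game and $L$ a linear space of payoff perturbations. If $\mathrm{NE}(G)\subseteq\mathrm{NE}(G+W)$ for all sufficiently small $W\in L$, then $\mathrm{NE}(G)=\mathrm{NE}(G+W)$ for all sufficiently small $W\in L$.*

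*Proof sketch.* An equilibrium strategy of $G+W$ at distance $\Delta$ from the corresponding equilibrium polytope of $G$ violates that polytope's inequalities by only $O(\|W\|\Delta)$. Hoffman's error bound then forces $\Delta=0$. ∎

This will imply that sets realized by two players are facewise open. Theorem 3 shows that there is no further obstruction for bounded semialgebraic sets.

Our results have three limits. First, they classify the bounded sets that can be realized; we do not claim that every Nash class admits an affine parametrization. Second, the numbers of strategies of PL1 and PL2 depend on $X$. Third, our games have infinitely many equilibria, and the proof uses this. We do not know whether the results extend to nondegenerate games.

## 6 Sets That Are Realized by Nash Classes

Our main result is the following characterization.

**Theorem 3.** *Let $X\subseteq\mathbb R^n$ be nonempty and bounded.*

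- *(i) $X$ is realized by 2-player games $\iff$ $X$ is semialgebraic and facewise open.*
- *(ii) For each $N\ge3$: $X$ is realized by $N$-player games $\iff$ $X$ is semialgebraic.*

The theorem and its proof have a topological and an arithmetic consequence.

**Corollary 1.** *For every $N\ge2$, every nonempty semialgebraic set is homeomorphic to a Nash class of $N$-player games modulo PATs.*

**Corollary 2.**

- *(a) If the equilibrium set of a 2-player game is a finite union of products of rational polytopes, then its Nash class contains a game with rational payoffs.*
- *(b) There are rational 2-player games $G^{(n)}$ of encoding length $\mathrm{poly}(n)$ with the following property. Some rational games are Nash equivalent to $G^{(n)}$ without being PAT transforms of it, but all of them have encoding length $\Omega(2^n)$.*
- *(c) For every $N\ge3$, some equilibrium set is semialgebraic over $\mathbb Q$, determines its game up to a PAT, and is not the equilibrium set of any rational game.*

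We begin with a convenient way of describing sets.

**Definition 7.** A *base polytope* is a set
$$\Pi=\Big\{\theta\in\mathbb R^d_{\ge0}:\ \textstyle\sum_l a_{il}\theta_l=1\text{ for all }i\Big\}$$
with at least one equation and all $a_{il}\ge1$. In particular, $\Pi\subseteq[0,1]^d$.

An *obstacle* is specified by finitely many polynomials $f_j$ with coefficients in $[-1,1]$ and finitely many *guards*. Each guard is a coordinate $\theta_l$ or a constant in $[0,1]$. The obstacle consists of the $\theta\in\Pi$ at which all $f_j$ are nonnegative and all guards are positive.

The *free set* of finitely many obstacles is the complement of their union in $\Pi$.

Next, we translate obstacles into linear algebra. A *system* is a matrix $M(\theta)$ with row set $R=R_=\sqcup R_\ge$ and column set $C$. Each entry is either a constant in $[-1,1]$ or one of the variables $\theta_l$. Its solution cone is
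$$\mathrm{Sol}(\theta)=\{z\in\mathbb R^C_{\ge0}: (M(\theta)z)_r=0\text{ for }r\in R_=,\ (M(\theta)z)_r\ge0\text{ for }r\in R_\ge\}.$$

**Lemma 2.** *For every free set $X\subseteq\Pi$, there are a system and a nonzero $z^*\in\mathbb R^C_{\ge0}$ such that:*

- *(a) $|C|\ge4$, $k:=|R_=|\ge20$, and $R_=$ contains two zero rows $o,o'$;*
- *(b) $z_c\le|z|/4$ for all $\theta$, all $z\in\mathrm{Sol}(\theta)$ and all $c\in C$;*
- *(c) $z^*\in\mathrm{Sol}(\theta)$ if and only if $\theta\in\Pi$;*
- *(d) for $\theta\in\Pi$, we have $\mathrm{Sol}(\theta)=\mathbb R_{\ge0}z^*$ if and only if $\theta\in X$.*

*Proof sketch.* Each obstacle gets a block of unknowns that evaluates its monomials. This block can be nonzero exactly when $\theta$ lies in the obstacle. ∎

We now turn such a system into games $G_\theta=(A_\theta,B)$. Its solutions will appear as equilibria. All other equilibria will be independent of $\theta$, and they will force every game in the class to have the form $G_\theta$.

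**Strategies of PL1.** PL1 chooses a *point* from
$$V=R\sqcup C\sqcup\{p_1,q_1,\dots,p_d,q_d\}.$$
Define a symmetric matrix $D_\theta=(\delta_{ab})_{a,b\in V}$ with zero diagonal and the following off-diagonal *distances*:

| Pair | Distance |
|---|---|
| $r\in R$ and $c\in C$ | $20+M_{rc}(\theta)$ |
| two points of $C$ | $28$ |
| $\{p_l,q_l\}$, and $\{p_l,c\}$, $\{q_l,c\}$ for $c\in C$ | $\frac43(20+\theta_l)$ |
| $\{p_l,r\}$, if row $r$ contains the variable $\theta_l$ | $\frac43(20+\theta_l)$ |
| all other pairs | $20$ |

A pair is *fixed* if its distance contains no variable. Every pair containing $o$ or $o'$ is fixed and has distance $20$.

**Selected triples.** Choose distinct $c_1,c_2\in C$. Let $\mathcal T$ consist of the following triples:

- **(T1)** $\{o,a,b\}$, where $\{a,b\}$ is fixed and either $\{a,b\}\not\subseteq C$ or $\{a,b\}=\{c_1,c_2\}$;
- **(T2)** all triples within $C$;
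- **(T3)** $\{p_l,q_l,c\}$ for $c\in C$;
- **(T4)** $\{p_l,r,c\}$, where the entry $M_{rc}$ is the variable $\theta_l$.

Each $F\in\mathcal T$ is an isosceles triangle whose ratio $\rho_F\in(0,2)$ of base to leg does not depend on $\theta$. In (T1), the apex is $o$ and $\rho_F=\delta_{ab}/20$. In (T2) and (T3), any point serves as apex and $\rho_F=1$. In (T4), the apex is $p_l$ and $\rho_F=3/4$.

Let $\mathcal F$ consist of $\mathcal T$, all pairs and all singletons. For $F\in\mathcal F$, let $z_F\in\mathbb R^V$ be the indicator vector of $F$, except that the apex of a triple has entry $2-\rho_F$.

**Strategies of PL2.** For $x\in\mathbb R^V$, define
$$\sigma(x)=\frac2k\Big(\sum_{r\in R_=}x_r-\sum_{r\in R_\ge}x_r\Big),\qquad
\beta_a(x)=\begin{cases}x_a+\sigma(x)&a\in C,\\ x_a&a\notin C.\end{cases}$$
PL2 has the following columns. Payoffs are stated against a mixed strategy $x$ of PL1.

| Column | Payoff of PL1 | Payoff of PL2 |
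|---|---|---|
| *active* $a$, for $a\in V$ | $-\sum_b x_b\delta_{ba}$ | $\beta_a(x)$ |
| *idle* $\bar a$, for $a\in V$ | $0$ | $\beta_{\bar a}(x):=\beta_a(x)$ |
| *idle* $T$, for each triple $T\subseteq V$ with $T\notin\mathcal T$ | $0$ | $\beta_T(x):=\frac25\sum_{a\in T}\beta_a(x)$ |

Roughly, PL2 wants to imitate PL1. The columns $T$ stop him from imitating a mixture over an unselected triple, and the columns $\bar a$ make his preferences visible in the equilibrium set.

For a strategy $y$ of PL2, let $z\in\mathbb R^V_{\ge0}$ denote its restriction to the active columns. We regard $\mathbb R^C$ as a coordinate subspace of $\mathbb R^V$. Let $x^*$ be the indicator vector of $R_=$. For $F\in\mathcal F$, let $x_F$ be the unique vector that vanishes outside $F$ and has $\beta_a(x_F)=1$ for all $a\in F$. It is positive on $F$ (Lemma 8).

**Lemma 3.** *Let $\theta\in[0,1]^d$. Then $(x,y)\in\mathrm{NE}(G_\theta)$ if and only if $y$ is a best response to $x$ and one of the following holds:*

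- *(E0) $z=0$;*
- *(E1) $x\propto x_F$ and $z\propto z_F$ for some $F\in\mathcal F$;*
- *(E2) $x\propto x^*$ and $z\in\mathrm{Sol}(\theta)\setminus\{0\}$.*

*Proof sketch.* Either PL1 plays every point that PL2 plays actively, or PL2 is drawn to $C$ by the term $\sigma$. For $z\neq 0$, the first case leads to (E1) and the second to (E2). ∎

Define $E$ by the conditions of Lemma 3, with (E2) replaced by "$x\propto x^*$ and $z\propto z^*$". This set does not depend on $\theta$. The next two lemmas recover a game from it.

**Lemma 4.** *Every game with equilibrium set $E$ has a PAT transform $(A',B)$ in which $A'$ vanishes on the idle columns.*

*Proof sketch.* The equilibria (E0) reveal the hyperplanes on which PL2 is indifferent between idle columns. These determine his idle payoffs up to one scale and a shift. The equilibria (E1) then tie each active column $a$ to $\bar a$. ∎

**Lemma 5.** *Every game with equilibrium set $E$ is a PAT transform of $G_\theta$ for some $\theta\in\Pi$.*

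*Proof sketch.* The equilibria on pairs force PL1's active payoffs to come from a symmetric matrix. The equilibria on triples fix the shapes of the selected triangles. Only a common scale and one length for each $l$ remain free. ∎

**Proposition 2.** *For every free set $X$, the family $(G_\theta)$ and the set $E$ satisfy (R1) and (R2). For rational data and polynomials of bounded degree, the family can be computed in polynomial time.*

*Proof.* For $\theta\in\Pi$, Lemmas 3 and 2(d) give $\mathrm{NE}(G_\theta)=E$ exactly if $\theta\in X$. Here we use that every active column in $C$ is a best response to $x^*$ (Lemma 8). By Lemma 5, every game with equilibrium set $E$ is therefore a PAT transform of some $G_\theta$ with $\theta\in X$.

For any $\theta\in\mathbb R^d$, every PAT transform $(A',B')$ of $G_\theta$ satisfies
$$20+\theta_l=15\cdot\frac{A'(p_l,p_l)-A'(q_l,p_l)}{A'(p_l,p_l)-A'(o,p_l)}.\tag{1}$$
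This gives uniqueness and continuity in (R2). It also shows that no $G_\theta$ with $\theta\notin\Pi$ has equilibrium set $E$, which completes (R1).

Finally, the system built in the proof of Lemma 2 has polynomial size, and $G_\theta$ has $|V|$ rows and $O(|V|^3)$ columns. ∎

Additional players let us remove the openness condition.

**Proposition 3.** *For $N\ge3$, every nonempty semialgebraic subset $X$ of a base polytope is realized by $N$-player games in which players $3,\dots,N$ have two strategies each.*

*Proof sketch.* Write $X=\bigcap_{s\in[0,1]}X_s$ with free sets $X_s$. The additional players are indifferent and select $s$ through their mixed strategies. Rescaling certain rows and columns with $s$ forces all values of $s$ to share one parameter $\theta$. ∎

We can now assemble the characterization. Facts (F1)–(F4) and Lemma 9 are in Appendix D.

*Proof of Theorem 3.* **Necessity.** Suppose $X$ is realized. Since $X\neq\emptyset$, the set $E$ is an equilibrium set and hence semialgebraic. By (R1) and (F1), so is $X$.

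Now let $N=2$. Then $E$ is a finite union of products of polytopes (see Appendix B). The equilibrium inequalities are linear in the game and affine in each player's strategy, so on such a product they only need to be checked at pairs of vertices. Hence
$$\mathcal C(E)=\{G:E\subseteq\mathrm{NE}(G)\}$$
is a polyhedral cone. Intersect $\{\xi:G_\xi\in\mathcal C(E)\}$ with a cube containing $X$ to obtain a polytope that contains $X$. Suppose $\xi\in X$ lies in the relative interior of a face $\Phi$. Proposition 1, applied to $G_\xi$ and the directions along $\Phi$, shows that $X$ contains a neighborhood of $\xi$ in $\Phi$.

**Sufficiency.** By Lemma 9, we may assume that $X$ lies in a base polytope $\Pi$. For (i), we may also assume that $X$ is facewise open in $\Pi$. Part (ii) is then Proposition 3.

For (i), the relative interiors of the faces of $\Pi$ are the nonempty sets
$$\Pi_I=\{\theta\in\Pi:\operatorname{supp}\theta=I\}.$$
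Let $Z_I$ be the closure of $\Pi_I\setminus X$. By (F1) and (F2), $Z_I$ is a finite union of sets defined by weak polynomial inequalities. Rescale the polynomials, and make each of these sets an obstacle with guards $\theta_l$ for $l\in I$. The union of these obstacles is $Z_I\cap\Pi_I$. This equals $\Pi_I\setminus X$, because $X\cap\Pi_I$ is open in $\Pi_I$. Thus $X$ is a free set, and Proposition 2 applies. ∎

## 7 Further Related Literature

Strategic equivalence has mostly been studied through relations that are finer than Nash equivalence [Moulin and Vial, 1978; Liu, 1996; Morris and Ui, 2004]. Possieri and Hespanha [2017] compute families of bimatrix games that share the equilibria of a given game. Germano [2006] groups games by the geometry of equilibrium correspondences. Requiring that given profiles be *among* the equilibria imposes only linear constraints, a fact exploited in inverse game theory [Kuleshov and Schrijvers, 2015]. The nonlinear behavior in Theorem 3 comes from also excluding all other profiles.

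Earlier universality theorems for games fix a game and describe its equilibria. Datta [2003] obtains all real algebraic varieties, up to isomorphism, as sets of totally mixed equilibria. Balkenborg and Vermeulen [2014] obtain all connected compact semialgebraic sets, up to homeomorphism, as equilibrium components. Levy [2016] and Vigeral and Viossat [2016] obtain compact semialgebraic sets as projections of equilibrium sets. These constructions use more than two players. We instead fix the equilibria and describe the games. With two players, the equilibrium set is piecewise linear, but its Nash class modulo PATs can still be any nonempty bounded open semialgebraic set.

The form of our question follows the universality theorems for realization spaces of oriented matroids [Mnëv, 1988] and polytopes [Richter-Gebert, 1996]. Theorem 3 does not rely on them, although Theorem 1 reduces from order-type realizability.

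Several ingredients of the construction have precedents. PL2's active payoffs modify an imitation game [McLennan and Tourky, 2010]. Evaluating polynomials through linear equations with variable coefficients is in the spirit of Valiant [1979]. The rescaling of rows and columns in Proposition 3 is a standard operation; see, for example, Abdou et al. [2022].

## 8 Conclusion

We characterized the nonempty bounded sets that parametrize a Nash class modulo PATs through an affine family of games. With three or more players, these are exactly the semialgebraic ones. With two players, they must also be facewise open, which does not restrict their topology.

PATs thus account for all separable transformations that work on every game, while the transformations available to a single degenerate game can be as complicated as a system of polynomial inequalities. The main question we leave open is how much of this remains true for games with finitely many equilibria.

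## References

- J. Abdou, N. Pnevmatikos, M. Scarsini, X. Venel. Decomposition of games: some strategic considerations. *Math. Oper. Res.*, 2022.
- D. Balkenborg, D. Vermeulen. Universality of Nash components. *Games Econ. Behav.*, 2014.
- J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
- R. Datta. Universality of Nash equilibria. *Math. Oper. Res.*, 2003.
- Y. Du. On the complexity of deciding bimatrix games similarity. *Theor. Comput. Sci.*, 2008.
- F. Germano. On some geometry and equivalence classes of normal form games. *Int. J. Game Theory*, 2006.
- I. Gilboa, E. Zemel. Nash and correlated equilibria: some complexity considerations. *Games Econ. Behav.*, 1989.
- P. Gopalan, P. Kolaitis, E. Maneva, C. Papadimitriou. The connectivity of Boolean satisfiability: computational and structural dichotomies. *SIAM J. Comput.*, 2009.
- A. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Natl. Bur. Stand.*, 1952.
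- V. Kuleshov, O. Schrijvers. Inverse game theory: learning utilities in succinct games. *WINE*, 2015.
- Y. Levy. Projections and functions of Nash equilibria. *Int. J. Game Theory*, 2016.
- L. Liu. The invariance of best reply correspondences in two-player games. Working paper, 1996.
- A. McLennan, R. Tourky. Imitation games and computation. *Games Econ. Behav.*, 2010.
- N. Mnëv. The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. *Lecture Notes in Math.* 1346, 1988.
- S. Morris, T. Ui. Best response equivalence. *Games Econ. Behav.*, 2004.
- H. Moulin, J.-P. Vial. Strategically zero-sum games. *Int. J. Game Theory*, 1978.
- C. Possieri, J. Hespanha. An algebraic geometry approach to compute strategically equivalent bimatrix games. *IFAC World Congress*, 2017.
- J. Richter-Gebert. *Realization Spaces of Polytopes*. Springer, 1996.
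- M. Schaefer, D. Štefankovič. Fixed points, Nash equilibria, and the existential theory of the reals. *Theory Comput. Syst.*, 2017.
- P. Shor. Stretchability of pseudolines is NP-hard. *The Victor Klee Festschrift*, 1991.
- E. Tewolde, V. Conitzer. Game transformations that preserve Nash equilibria or best-response sets. *IJCAI*, 2024. arXiv:2111.00076.
- L. Valiant. Completeness classes in algebra. *STOC*, 1979.
- G. Vigeral, Y. Viossat. Semi-algebraic sets and equilibria of binary games. *Oper. Res. Lett.*, 2016.

## A Proofs for Section 3

Both reductions use Proposition 2. The map $\xi\mapsto\theta=(\xi,\mathbf 1-\xi)/(2n)$ identifies $[0,1]^n$ with the base polytope in $\mathbb R^{2n}$ given by
$$2\sum_{m=1}^{2n}\theta_m+(\theta_l+\theta_{n+l})-(\theta_1+\theta_{n+1})=1\qquad(l=1,\dots,n).$$
We describe obstacles in the coordinates $\xi$. Substituting $\xi_l=2n\theta_l$ and rescaling brings their polynomials into the form of Definition 7.

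*Proof of Theorem 1.* It is $\exists\mathbb R$-hard to decide whether points can be placed in the plane so that every triple has a prescribed nonzero orientation [Mnëv, 1988; Shor, 1991]. These conditions are strict quadratic inequalities, and they are invariant under translation and positive scaling. Hence it is $\exists\mathbb R$-hard to decide whether
$$Y=\{\xi\in\mathbb R^n:g_j(\xi)>0\text{ for all }j\}$$
is nonempty, where the $g_j$ have degree at most two and include all $\xi_l$ and $1-\xi_l$.

For each $j$ and each $l\le n$, take the obstacle with polynomial $-g_j$ and guard $\theta_l$. A point of the cube avoids all obstacles exactly if it is $0$ or lies in $Y$. Compute the game of Proposition 2 at $\xi=0$. Since $0\notin Y$, conditions (R1) and (R2) show that this game is a yes instance if and only if $Y\ne\emptyset$. ∎

*Proof of Theorem 2.* The solution graph of a formula joins satisfying assignments that differ in one variable. Deciding whether two given solutions of a 3-CNF formula are connected in this graph is PSPACE-complete [Gopalan et al., 2009].

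Delete tautological clauses. For each remaining clause, take the obstacle without guards that requires $\xi_l\le\frac12$ for its positive literals and $\xi_l\ge\frac12$ for its negative literals. Let $X$ be the free set.

A *rounding* of $\xi$ rounds every coordinate to a nearest integer, breaking ties arbitrarily. Then $\xi\in X$ if and only if all its roundings satisfy the formula. In particular, the cube edge between two adjacent solutions lies in $X$.

Conversely, the roundings of a point $\xi\in X$ form a subcube, so they lie in one component of the solution graph. Every rounding of a sufficiently close point is also a rounding of $\xi$. The component is therefore constant along any path in $X$.

Thus two solutions are connected in the graph exactly if they are joined by a path in $X$. By (R1) and (R2), this holds exactly if the two corresponding games are joined by a path in their common Nash class. ∎

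## B Proofs for Section 5

*Proof of Proposition 1.* Let $G=(A,B)$. For nonempty sets $I$ of rows and $J$ of columns, define polytopes of mixed strategies
$$P=\{x:\operatorname{supp}x\subseteq I,\text{ every }j\in J\text{ is a best response to }x\},$$
$$Q=\{y:\operatorname{supp}y\subseteq J,\text{ every }i\in I\text{ is a best response to }y\}.$$
The equilibrium set is the union of the finitely many products $P\times Q$. Fix $(I,J)$, and let $P_W,Q_W$ be the corresponding polytopes of $G+W$. It suffices to show $P_W\times Q_W\subseteq P\times Q$ for small $W\in L$.

If $P$ or $Q$ is empty, then by compactness it stays empty under small perturbations. So suppose both are nonempty. By symmetry, we only show $Q_W\subseteq Q$.

Scale the norm on $L$ so that the hypothesis holds whenever $\|W\|\le1$. Let $\varepsilon=\|W\|>0$, and let $U$ be PL1's part of $W$. Subscripts denote rows. Fix $x\in P$ and $i_0\in\operatorname{supp}x$. For each $y'\in Q$, the profile $(x,y')$ is an equilibrium of both games $G\pm W/\varepsilon$. Therefore, for $i=i_0$ and every row $r$,
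$$|(U_i-U_r)y'|\le\varepsilon\,(A_i-A_r)y'.\tag{2}$$
For $r\in I$, the right side is zero. So both $A_ry'$ and $U_ry'$ are constant over $r\in I$, and (2) holds for every $i\in I$.

Take $y\in Q_W$, let $y'\in Q$ be nearest to it, and put $\Delta=\|y-y'\|$. For $i\in I$ and every row $r$,
$$\begin{aligned}(A_r-A_i)y&\le(U_i-U_r)y\le(U_i-U_r)y'+O(\varepsilon\Delta)\\&\le\varepsilon(A_i-A_r)y'+O(\varepsilon\Delta)\le\varepsilon(A_i-A_r)y+O(\varepsilon\Delta),\end{aligned}$$
with constants independent of $W$ and $y$. Hence $(A_r-A_i)y\le O(\varepsilon\Delta)$. The other constraints of $Q$ hold exactly at $y$. By (F4), $\Delta\le O(\varepsilon\Delta)$, so $\Delta=0$ for small $\varepsilon$. ∎

## C Proofs for Section 6

### C.1 The System

*Proof of Lemma 2.* Start with unknowns $t$ and $t_{il}$, and rows
$$t_{il}/a_{il}-t=0,\qquad \sum_l\theta_lt_{il}-t=0,\qquad\theta_lt\ge0.$$

For each obstacle, list the monomial $1$ and all monomials of its polynomials. Extend the list by chains of divisors, so that each listed $\mu\ne1$ has a chosen factorization $\mu=\theta_l\mu'$ with $\mu'$ listed. Give the obstacle its own unknowns: $y_\mu$ for each listed $\mu$, and $\omega_j$ for each polynomial $f_j=\sum_\mu f_{j\mu}\mu$. Add the rows
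$$\theta_ly_{\mu'}-y_\mu=0,\qquad\sum_\mu f_{j\mu}y_\mu-\omega_j=0,\qquad\gamma t-y_1\ge0\ \text{ for each guard }\gamma.$$

Finally, add three copies of every unknown, equations that equate the copies with the original, and twenty zero rows in $R_=$. This gives (a) and (b).

Let $z^*$ have $t=1$, $t_{il}=a_{il}$, all obstacle unknowns zero, and matching copies. It is a solution exactly if $\theta\ge0$ and $\sum_la_{il}\theta_l=1$ for all $i$. This is (c).

For (d), let $\theta\in\Pi$. Every solution has $t_{il}=a_{il}t$, and within each obstacle it has $y_\mu=\mu(\theta)y_1$ and $\omega_j=f_j(\theta)y_1$. If $y_1=0$ for every obstacle, the solution is $tz^*$. If $y_1>0$ for some obstacle, then all its polynomials are nonnegative and all its guards are positive, so $\theta\notin X$.

Conversely, suppose $\theta$ lies in an obstacle. Set $t=1$, choose $y_1>0$ small for that obstacle, and set $y_1=0$ for the others. Monomials are nonnegative on $\Pi$, so this extends to a solution outside $\mathbb R_{\ge0}z^*$. ∎

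### C.2 The Equilibria of $G_\theta$

**Lemma 6.**

- *(a) If $J\subseteq V$ has at least four points and all its triples lie in $\mathcal T$, then $J\subseteq C$.*
- *(b) Let $F=\{a,b,c\}\in\mathcal T$ have apex $a$, and let $D'=(\delta'_{ab})$ be any symmetric matrix with zero diagonal. Then $D'z_F$ is constant on $F$ if and only if $\delta'_{ab}=\delta'_{ac}$ and $\delta'_{bc}=\rho_F\delta'_{ab}$.*

*Proof.* (a) It suffices to treat $|J|=4$. If $o\in J$, the three triples containing $o$ have type (T1). All pairs in $J\setminus\{o\}$ are then fixed, so this triple has type (T2). This is impossible, because only one triple of type (T1) has two points in $C$. Hence $o\notin J$. Every triple of $J$ then has an odd number of points in $C$, which forces $J\subseteq C$.

(b) The three entries are $\delta'_{ab}+\delta'_{ac}$, $\ (2-\rho_F)\delta'_{ab}+\delta'_{bc}$ and $(2-\rho_F)\delta'_{ac}+\delta'_{bc}$. Since $\rho_F\neq2$, the claim follows. ∎

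For nonzero $z\ge0$, PL1's pure best responses form the set
$$\mathrm{Near}(z)=\arg\min_{a\in V}(D_\theta z)_a.$$

**Lemma 7.** *Let $\theta\in[0,1]^d$, let $z\ge0$ be nonzero, and put $F=\operatorname{supp}z$.*

- *(a) If $|F|\le3$, then $\mathrm{Near}(z)\subseteq F$.*
- *(b) If $F\in\mathcal F$, then $\mathrm{Near}(z)=F$ if and only if $z\propto z_F$.*
- *(c) If $F\subseteq C$ and $|F|\ge4$, then $F\not\subseteq\mathrm{Near}(z)$.*
- *(d) If $F\subseteq C$, then $R_=\subseteq\mathrm{Near}(z)$ if and only if $z\in\mathrm{Sol}(\theta)$. In that case, $\mathrm{Near}(z)\subseteq R$.*

*Proof.* All off-diagonal distances lie in $[19,28]$.

(a) A point $b$ with largest $z_b$ has $(D_\theta z)_b\le28\cdot\frac23|z|<19|z|$. Every point outside $F$ has value at least $19|z|$.

(b) By (a), $\mathrm{Near}(z)=F$ means that $D_\theta z$ is constant on $F$. For singletons and pairs the claim is immediate. For a triple $\{a,b,c\}$ with apex $a$, equality at $b$ and $c$ means $z_b=z_c$. Given this, equality at $a$ means $z_a=(2-\rho_F)z_b$.

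(c) Some $c\in F$ has $z_c\le|z|/4$. Then
$$(D_\theta z)_c=28(|z|-z_c)\ge21|z|>20|z|=(D_\theta z)_o.$$

(d) For $z$ supported in $C$, and for any $\theta\in\mathbb R^d$,
$$(D_\theta z)_r=20|z|+(M(\theta)z)_r\qquad(r\in R).\tag{3}$$
If $R_=\subseteq\mathrm{Near}(z)$, then the minimum is attained at $o$ and equals $20|z|$. Hence $z\in\mathrm{Sol}(\theta)$.

Conversely, let $z\in\mathrm{Sol}(\theta)$. Points of $R_=$ have value $20|z|$, and points of $R_\ge$ have at least that value. Points of $C$ have value at least $21|z|$ by Lemma 2(b). The points $p_l,q_l$ have value at least $\frac{80}{3}|z|$. ∎

For nonzero $x\ge0$, let $v(x)$ be the largest of all $\beta_a(x)$ and $\beta_T(x)$. The active best responses of PL2 form the set
$$J(x)=\{a\in V:\beta_a(x)=v(x)\}.$$
Call two idle columns *adjacent* if they are exactly the idle best responses to some $x$ with full support.

**Lemma 8.**

- *(a) Every triple in $J(x)$ belongs to $\mathcal T$.*
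- *(b) If $J(x)\not\subseteq\operatorname{supp}x$, then $J(x)=C$, and $x$ agrees on $R$ with a positive multiple of $x^*$.*
- *(c) For $F\in\mathcal F$, the vector $x_F$ is positive on $F$ and $J(x_F)=F$. Moreover, $J(x^*)=C$.*
- *(d) Columns $\bar a$ and $\bar b$ are adjacent for all $a\ne b$. Columns $\bar a$ and $T$ are adjacent whenever $a\in T$.*

*Proof.* We have $v:=v(x)>0$. Indeed, either $x_a>0$ for some $a\notin C$, or $\sigma(x)=0$ and $x_c>0$ for some $c\in C$.

(a) A triple $T\subseteq J(x)$ outside $\mathcal T$ would have $\beta_T(x)=\frac65v>v$.

(b) A point $a\in J(x)$ with $x_a=0$ must lie in $C$, and then $\sigma(x)=v$. So $\beta_c(x)\ge v$ for all $c\in C$, that is, $C\subseteq J(x)$.

Choose a pair $\{c,c'\}\subseteq C$ other than $\{c_1,c_2\}$. For $b\notin C$, the triple $\{b,c,c'\}$ is not in $\mathcal T$. Thus $\frac25(x_b+2v)\le v$, or $x_b\le v/2$. This gives $J(x)=C$. The equation $\sigma(x)=v$ now forces $x_r=v/2$ on $R_=$ and $x_r=0$ on $R_\ge$.

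(c) The vector $x_F$ has entries $1$ on $F\setminus C$. These determine $\sigma=\sigma(x_F)$, and $|\sigma|\le6/k\le0.3$. Its entries on $F\cap C$ are $1-\sigma>0$. Outside $F$ we have $\beta_a\le0.3$. Every triple $T\notin\mathcal T$ has a point outside $F$, so $\beta_T\le\frac25\cdot2.3<1$.

At $x^*$, we have $\beta_a=2$ on $C$ and $\beta_a\le1$ elsewhere. Every $T\notin\mathcal T$ has a point outside $C$, so $\beta_T\le2$.

(d) The map $x\mapsto(\beta_a(x))_{a\in V}$ is a linear bijection, so we may prescribe these values. Given a pair or triple $S$, prescribe values in $[\frac34,1]$ on $S$, the value $\frac13$ on $C\setminus S$, and the value $0.01$ elsewhere. Then $\sigma(x)\le6/k+0.02<\frac13$, so all entries of $x$ are positive.

For $S=\{a,b\}$, use the values $1,1$. Every $\beta_T$ is at most $\frac25\cdot\frac73<1$, so the idle best responses are exactly $\bar a$ and $\bar b$.

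For $S=T$, use the value $1$ at $a$ and $\frac34$ at the other two points. Then $\beta_T=1$, while every other $\beta_{T'}$ is at most $\frac25(1+\frac34+\frac13)<1$. The idle best responses are exactly $\bar a$ and $T$. ∎

*Proof of Lemma 3.* Let $y$ be a best response to $x$, so that $\operatorname{supp}z\subseteq J(x)$. If $z=0$, then PL1 is indifferent and $(x,y)$ is an equilibrium. Otherwise, $(x,y)$ is an equilibrium exactly if $\operatorname{supp}x\subseteq\mathrm{Near}(z)$. By Lemma 7(b) and (d), this holds under (E1) and under (E2).

For the converse, let $z\ne0$ and $\operatorname{supp}x\subseteq\mathrm{Near}(z)$.

*Case 1: $J(x)\subseteq\operatorname{supp}x$.* Then
$$\operatorname{supp}z\subseteq J(x)\subseteq\operatorname{supp}x\subseteq\mathrm{Near}(z).$$
If $\operatorname{supp}z$ had four or more points, Lemmas 8(a) and 6(a) would place it in $C$, contradicting Lemma 7(c). So it has at most three points. By Lemma 7(a), all four sets equal one set $F$, and $F\in\mathcal F$ by Lemma 8(a). Lemma 7(b) gives $z\propto z_F$, and the definition of $x_F$ gives $x\propto x_F$. This is (E1).

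*Case 2: $J(x)\not\subseteq\operatorname{supp}x$.* By Lemma 8(b), $\operatorname{supp}z\subseteq C$ and $R_=\subseteq\operatorname{supp}x\subseteq\mathrm{Near}(z)$. Lemma 7(d) gives $z\in\mathrm{Sol}(\theta)$ and $\operatorname{supp}x\subseteq R$. Hence $x\propto x^*$, which is (E2). ∎

### C.3 Recovering the Game

By Lemma 8(c), the set $E$ contains $(x^*,z^*)$ and all $(x_F,z_F)$. It also contains $(x,h)$ whenever the idle column $h$ is a best response to $x$ under $B$.

*Proof of Lemma 4.* Let $\mathrm{NE}(A',B')=E$, and write $\beta'_h(x)$ for PL2's payoff from column $h$ under $B'$.

**1. Idle columns of $A'$.** By Lemma 8(d), each idle column $h$ occurs in an equilibrium $(x,h)$ in which $x$ has full support. So $A'$ is constant on that column, and a shift makes it zero.

**2. Idle columns of $B'$.** Let $h,h'$ be adjacent, as witnessed by $x$. Under $B$, both remain best responses on a neighborhood of $x$ within the hyperplane $\beta_h=\beta_{h'}$. The resulting profiles lie in $E$, so $\beta'_h=\beta'_{h'}$ on that neighborhood. Hence
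$$\beta'_h-\beta'_{h'}=\lambda_{hh'}(\beta_h-\beta_{h'})$$
for some scalar $\lambda_{hh'}$.

Consider three columns $\bar a,\bar b,\bar c$, or three columns $\bar a,\bar b,T$ with $a,b\in T$. They are pairwise adjacent, and their functionals $\beta$ are affinely independent. Summing the displayed identity around the three columns shows that the three scalars agree. It follows that all pairs in Lemma 8(d) share one scalar $\lambda$. Thus $\beta'_h-\lambda\beta_h$ is the same linear functional for all idle $h$, and a shift of PL2's payoffs removes it.

Take $a\ne b$ and $x=x_{\{a\}}$. Then $(x,\bar a)\in E$ and $\beta_a(x)>\beta_b(x)$, so $\lambda\ge0$. If $\lambda=0$, then $(x,\bar b)$ would be an equilibrium outside $E$. So $\lambda>0$, and we rescale to $\lambda=1$.

**3. Active columns of $B'$.** Fix $a\in V$, and let $F$ be $\{a\}$ or a pair containing $a$. Both $(x_F,z_F)$ and $(x_F,\bar a)$ are equilibria. Hence
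$$\beta'_a(x_F)=\beta'_{\bar a}(x_F)=\beta_a(x_F).$$
These vectors $x_F$ span $\mathbb R^V$, so $\beta'_a=\beta_a$. ∎

*Proof of Lemma 5.* Start from the game $(A',B)$ of Lemma 4. Shift each active column $a$ so that $A'(a,a)=0$, and put $\delta'_{ba}=-A'(b,a)$.

The equilibria $(x_F,z_F)$ give $\delta'_{ba}\ge0$ for singletons $F$, and $\delta'_{ab}=\delta'_{ba}$ for pairs $F$. For $F\in\mathcal T$, Lemma 6(b) shows that the two legs are equal under $\delta'$ and that the base is $\rho_F$ times a leg.

Write $\delta'_{oo'}=20\alpha$ and $\delta'_{p_lq_l}=\frac43\tau_l$. We deduce in turn:

1. The triples $\{o,o',a\}$ give $\delta'_{oa}=20\alpha$ for all $a\ne o$.
2. The triples (T1) give $\delta'_{ab}=\alpha\delta_{ab}$ for $\{c_1,c_2\}$ and for all fixed pairs not contained in $C$.
3. The triples (T2) extend this to all pairs in $C$.
4. The triples (T3) give $\delta'_{p_lc}=\delta'_{q_lc}=\frac43\tau_l$ for all $c\in C$.
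5. The triples (T4) give $\delta'_{p_lr}=\frac43\tau_l$ and $\delta'_{rc}=\tau_l$ whenever $M_{rc}$ is the variable $\theta_l$.

This accounts for every pair.

Suppose $\alpha=0$. Then $A'$ vanishes on the active column $o$. By Lemma 8(d), that column is a best response to some $x$ with full support. The profile $(x,o)$ would be an equilibrium outside $E$. Hence $\alpha>0$, and dividing $A'$ by $\alpha$ yields $G_\theta$ with $\theta_l=\tau_l/\alpha-20$.

Finally, $(x^*,z^*)$ is an equilibrium, so every point of $R_=$, including $o$, minimizes $D_\theta z^*$. By (3), $z^*\in\mathrm{Sol}(\theta)$. Lemma 2(c) gives $\theta\in\Pi$. ∎

### C.4 Three or More Players

*Proof of Proposition 3.*

**1. A family of free sets.** Write $\Pi\setminus X$ as a finite union of sets
$$\{\theta\in\Pi:\text{all }f_j(\theta)\ge0,\text{ all }g_j(\theta)>0\},$$
with coefficients in $[-\frac12,\frac12]$. For $s\in[0,1]$, replace each such set by the obstacle with polynomials $f_j$ and $g_j-s/2$ and the constant guard $s$. Let $X_s$ be the resulting free set. Each original set is the union of its obstacles over all $s$, so $X=\bigcap_{s\in[0,1]}X_s$.

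In the proof of Lemma 2, the parameter $s$ enters only through some constant entries of $M$, and it does so affinely. Proposition 2 therefore gives games $(A_{\theta,s},B)$ and sets $E_s$ on common strategy sets. The matrix $A_{\theta,s}$ is affine in $s$, and its active columns $o,o',p_l,q_l$ do not depend on $s$. Neither do $B$ and the vectors $x_F$.

**2. Rescaling.** Multiply each column $h$ of PL1's matrix by $w_h$, where $w_h=1+s$ for the active columns $o',q_1,\dots,q_d$ and $w_h=1$ otherwise. Multiply each row $a$ of PL2's matrix by $w'_a=1+n_as$, where the $n_a\ge2$ are distinct integers. The resulting game $\hat G_{\theta,s}$ is still affine in $s$.

For any bimatrix game, $(x,y)$ is an equilibrium after this rescaling exactly if $((w'_ax_a)_a,(w_hy_h)_h)$ was one before. Let $\hat E_s$ be the set that corresponds to $E_s$ in this way. The rescaling also carries PATs to PATs. By Proposition 2:

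> $(\ast)$ A bimatrix game has equilibrium set $\hat E_s$ if and only if it is a PAT transform of $\hat G_{\theta,s}$ for some $\theta\in X_s$. The game $\hat G_{\theta,s}$ itself has this equilibrium set if and only if $\theta\in X_s$.

**3. The $N$-player games.** In $\hat G_\theta$, players $3,\dots,N$ have two strategies and payoff zero. PL1 and PL2 receive the payoffs of $\hat G_{\theta,1}$ if all these players choose their second strategy, and those of $\hat G_{\theta,0}$ otherwise. This family is affine in $\theta$.

Let $\mathbf s=(s_3,\dots,s_N)$ list the probabilities of the second strategies, and put $s=s_3\cdots s_N$. Then PL1 and PL2 face the game $\hat G_{\theta,s}$. Define
$$\hat E=\{(x,y,\mathbf s):(x,y)\in\hat E_s\}.$$
By $(\ast)$, $\mathrm{NE}(\hat G_\theta)=\hat E$ exactly if $\theta\in\bigcap_sX_s=X$. This is (R1). For (R2), let $G'$ be any game with equilibrium set $\hat E$.

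**4. The additional players are indifferent in $G'$.** Fix a player $j\ge3$, and fix the other coordinates of $\mathbf s$ in $(0,1)$. Let $U$ be the matrix of payoff differences between the two strategies of $j$, indexed by the pure strategies of PL1 and PL2. As $s_j$ ranges over $(0,1)$, we obtain $x^TUy=0$ on $\hat E_s$ for all $s$ in an open interval.

By Lemma 8(d), each idle column is a best response on a nonempty open set of strategies $x$. So $U$ vanishes on the idle columns. The equilibria on singletons give $U_{aa}=0$. After clearing denominators, the equilibrium on a pair $F=\{a,b\}$ gives
$$(x_F)_a\,U_{ab}\,w'_bw_a+(x_F)_b\,U_{ba}\,w'_aw_b=0.$$
This holds on an interval, so it is a polynomial identity in $s$. At $s=-1/n_a$, we have $w'_a=0$ and $w'_bw_a\ne0$. Hence $U_{ab}=0$.

Thus $U=0$, and by continuity this holds for all values of the other coordinates. The payoff of player $j$ does not depend on her own strategy, and a shift makes it zero.

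**5. All values of $\mathbf s$ share one parameter.** By Step 4, the bimatrix game that $G'$ induces at $\mathbf s$ has equilibrium set exactly $\hat E_s$. By $(\ast)$, it is a PAT transform of $\hat G_{\theta(\mathbf s),s}$ for some $\theta(\mathbf s)\in X_s$. Let $\alpha(\mathbf s)$ and $\lambda(\mathbf s)$ be the scales of PL1 and PL2.

Differences within a column of PL1's induced matrix are multi-affine in $\mathbf s$, that is, affine in each $s_j$. The same holds for differences within a row of PL2's matrix. Moreover, if $\varphi$ and $s\varphi$ are both multi-affine, then $\varphi$ is constant, since otherwise $s\varphi$ would have degree two in some $s_j$. We apply this three times:

- Columns $o$ and $o'$ show that $\alpha$ and $(1+s)\alpha$ are multi-affine. So $\alpha$ is constant.
- Columns $p_l$ and $q_l$ then show that $20+\theta_l(\mathbf s)$ and $(1+s)(20+\theta_l(\mathbf s))$ are multi-affine. So $\theta_l$ is constant.
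- No row of $B$ is constant, by Lemma 8(c). Two rows $a\neq b$ therefore show that $(1+n_as)\lambda$ and $(1+n_bs)\lambda$ are multi-affine. So are their linear combinations $\lambda$ and $s\lambda$, and $\lambda$ is constant.

Hence $\theta\in\bigcap_sX_s=X$. Evaluating at the pure profiles $\mathbf s$ shows that $G'$ is a PAT transform of $\hat G_\theta$. Formula (1) at $\mathbf s=0$ gives uniqueness and continuity of $\theta$. ∎

### C.5 The Corollaries

*Proof of Corollary 1.* By (F3), the given set is homeomorphic to a union of relatively open faces of a simplex. This union is bounded, semialgebraic and facewise open. Theorem 3 realizes it for every $N\ge2$. ∎

*Proof of Corollary 2.* (a) Under the assumption, the cone $\mathcal C(E)$ from the proof of Theorem 3 is defined by rational inequalities. The given game lies in the relative interior of a face, and rational games are dense in that face. By Proposition 1, those close enough to the given game have equilibrium set $E$.

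(b) Use the game from the proof of Theorem 1 with
$$Y=\{\xi:0<\xi_1<\tfrac12,\ 0<\xi_{l+1}<\xi_l^2\text{ for }l<n\}.$$
The set $Y$ contains rational points, which give the required games. Any Nash-equivalent game that is not a PAT transform corresponds to a point of $Y$, so it has $0<\theta_n<2^{-2^{n-1}}$. By (1), $\theta_n$ is a fixed rational function of three of its payoffs. If these are rational, their total encoding length is $\Omega(2^n)$.

(c) Realize $X=\{\xi\in[0,2]:\xi^2=2\}$. All data in Lemma 9 and Proposition 3 can be chosen rational, so $\hat E$ is semialgebraic over $\mathbb Q$. By (R2), it determines its game up to a PAT. Some coordinate of the parameter $\theta$ is irrational, so (1) rules out rational payoffs. ∎

## D Helping Lemmas

We use the following known results. The first three can be found in Bochnak et al. [1998].

- **(F1)** Every set defined by a first-order formula over the ordered field of reals is semialgebraic (Tarski–Seidenberg). In particular, closures of semialgebraic sets are semialgebraic.
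- **(F2)** Every closed semialgebraic set is a finite union of sets $\{f_1\ge0,\dots,f_m\ge0\}$ with polynomials $f_j$ (finiteness theorem).
- **(F3)** Every semialgebraic set is homeomorphic to a union of relatively open faces of a simplex (triangulation theorem, applied to a bounded homeomorphic copy and its closure).
- **(F4)** For every feasible finite system of linear inequalities, there is a constant $K$ such that the distance from any point to the solution set is at most $K$ times the point's largest constraint violation [Hoffman, 1952].

**Lemma 9.** *For every nonempty polytope $\Pi_0\subseteq\mathbb R^n$, some injective affine map $\iota:\mathbb R^n\to\mathbb R^d$ sends $\Pi_0$ onto a base polytope. If $X\subseteq\Pi_0$ and $\iota(X)$ is realized by $N$-player games, then so is $X$.*

*Proof.* Let affine inequalities $\ell_1,\dots,\ell_{d-1}\ge0$ define $\Pi_0$. Put $\ell_d=K-\sum_{j<d}\ell_j$, with $K>0$ so large that $\ell_d\ge0$ on $\Pi_0$. Define $\iota=(\ell_1,\dots,\ell_d)/(2K)$. This map is injective because $\Pi_0$ is nonempty and bounded.

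The image of $\iota$ is an affine subspace of the hyperplane $2\sum_l\theta_l=1$. It is therefore cut out by that equation and homogeneous equations $\sum_lb_l\theta_l=0$, which we scale so that $|b_l|\le1$. Replace each homogeneous equation by $\sum_l(2+b_l)\theta_l=1$. All coefficients are now at least $1$, and $\iota(\Pi_0)$ is the set of nonnegative solutions.

For the last claim, use the family $\xi\mapsto G_{\iota(\xi)}$. ∎
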